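\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ow}{\mathrm{ow}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\app}{\mathrm{app}}

\title{Compression makes a one-dimensional critical cochlea reflect faint tones, with amplitude ratio one fifth for cubic friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Hair cells are thought to hold each point of the basilar membrane at a Hopf bifurcation. In linear theory, a tone then travels to its resonant position and is absorbed there. But at a bifurcation, no tone is faint enough for linear theory to apply. What does a critical cochlea do with faint sounds? We answer this for the standard one-dimensional continuum model, in the limit of a narrow resonant peak, and find that the peak reflects. In the single-frequency description, for a broad class of impedances and of compressive nonlinearities without bistability, we prove an exact formula for the reflection coefficient in terms of the local input--output curve. If the nonlinearity is purely dissipative and the response grows as the power $s$ of pressure, the coefficient is $(1-s)/(3+s)$. At a Hopf bifurcation this is $1/5$, independent of frequency and of the strength of the nonlinearity. For instantaneous cancellation of linear friction and a cubic friction law, we prove that the full time-dependent equations give this response, in long-time average, from every bounded initial condition. In the same setting, an extended standing wave suppresses the echo at every position except its nodes. Compression and emission, two signatures of active hearing, thus determine each other in this limit.
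\end{abstract}

\section*{Introduction}
\noindent
A tone entering the cochlea travels along the basilar membrane (BM) until it reaches the position which resonates at its frequency. Hair cells oppose the friction which would otherwise limit this resonance. According to the hypothesis of a critical cochlea, they do so precisely enough to place each position at a Hopf bifurcation \cite{camalet,eguiluz,critique}. An isolated oscillator at this bifurcation has no linear regime: its resonant response grows as the $1/3$ power of the force, however small the force is.

The oscillators of the cochlea are not isolated, since they share a fluid. Momi et al.\ \cite{momi} studied the linear theory of this coupled system and found a continuum of \emph{localized} modes, together with a few \emph{extended} standing waves at lower frequencies. They later derived both by matching solutions across the resonant position \cite{momi2}, where a linear wave gives up its energy in a critical layer \cite{lighthill}. They pointed out that nonlinearities must take over once tuning is exact, and both papers leave open how these interact with extended modes.

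Past nonlinear models have combined critical oscillators with a travelling wave \cite{duke,verhulst}. In particular, Duke and J\"ulicher \cite{duke} solved a single-frequency equation numerically, and used a forward WKB wave to estimate that the peak grows as the $0.4$ power of the stimulus. It has also long been recognized that nonlinearity can scatter the wave backwards and produce otoacoustic emissions \cite{kemp,shera,talmadge2000}. In a cochlea with a linear regime this source fades at low levels, and faint echoes are instead attributed to mechanical irregularities \cite{zweig}. That argument does not apply at the critical point.

In this work we find the limiting response of a smooth, one-dimensional critical cochlea to faint tones. The nonlinear region shrinks to a point, but its effect does not vanish. It sends back a wave whose relative amplitude is fixed by how strongly the membrane compresses. Theorem~\ref{thm:law} gives this relation in the single-frequency description, for a simple resonance and a nonlinearity which does not make the oscillators bistable. It allows hair cells with a finite response time. For a purely dissipative cubic nonlinearity, the reflection coefficient tends to $1/5$ and the peak grows with exponent $1/3$.

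A single-frequency equation says nothing about harmonics, or about whether its solution is ever reached. Theorem~\ref{thm:time} settles both points, in long-time average, when linear friction is cancelled instantaneously and the nonlinearity is a cubic friction. It also gives the leading nonlinear effects of an extended wave on the localized modes. The proofs are in the appendices.

\section*{Results}
\noindent
We first describe the model, and then the incoming and outgoing waves which define reflection. We next give the reflection coefficient at a single frequency, before turning to the full dynamics and to extended modes.

\subsection*{Wave equation with a nonlinear membrane}
\noindent
We use the fluid and oval window of Refs.~\cite{momi,talmadge1998}. Let $h(x,t)$ be the BM displacement for $0\le x\le L$, and $d(t)$ the displacement of the oval window. Let $p(x,t)$ be the pressure difference across the BM and $F(t)$ the stimulus pressure, both divided by the BM's mass per area. Then
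\begin{equation}\label{eq:fluid}
\begin{gathered}
\partial_x^2p=\kappa\,\partial_t^2h,\qquad p(L,t)=0,\qquad \partial_xp(0,t)=\kappa\ell\,\ddot d,\\
M\big(\ddot d+\xi_\ow\dot d+\omega_\ow^2d\big)=p(0,t)+F(t).
\end{gathered}
\end{equation}
All constants are positive. In the notation of Ref.~\cite{momi}, $\kappa=2\rho W_{\rm bm}/(A_{\rm cs}\sigma_{\rm bm})$, $\ell=A_\ow/W_{\rm bm}$ and $M=\sigma_\ow/\sigma_{\rm bm}$. We fix units and treat all quantities as pure numbers.

For amplitudes multiplying $e^{i\omega t}$, with $\omega>0$, these equations become
\begin{equation}\label{eq:wave}
p''+\kappa\omega^2h=S,\qquad p(L)=0,\qquad p'(0)+\Lambda p(0)=-\Lambda F,
\end{equation}
where
\[
\Lambda=\frac{\kappa\ell\omega^2}{M(\omega_\ow^2-\omega^2+i\xi_\ow\omega)},\qquad d=-\frac{p'(0)}{\kappa\ell\omega^2}.
\]
Friction at the oval window makes $\Im\Lambda<0$. For a tone from the ear canal $S=0$. We allow a continuous source $S(x)$ in order to treat harmonics later.

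Near a Hopf bifurcation the membrane obeys $p=[Z(x)+B(x)|h|^2]h$, where the linear impedance $Z$ vanishes at the resonant position $x_r$ \cite{camalet,duke}. A tone of small amplitude $A$ makes the two terms comparable within a distance of order $\delta=A^{2/3}$ from $x_r$. If we measure $p$ and $h$ in units of $A$, this relation is the case $\gamma(a)=a^2$ of
\begin{equation}\label{eq:local}
p=\big[Z(x)+\delta\,B(x)\,\gamma(\delta|h|)\big]\,h.
\end{equation}
We study Eqs.~\ref{eq:wave} and \ref{eq:local} as $\delta\to0$, for a general function $\gamma$. A nonlinearity $|h|^m$ gives $\gamma=a^m$ and $\delta=A^{m/(m+1)}$. A residual friction of order $\delta$ adds a constant to $\gamma$.

\subsection*{Compression at resonance}
\noindent
We make three assumptions about the membrane.
\begin{enumerate}
\item[(A1)] \emph{One simple resonance.} The complex function $Z$ is $C^2$ and vanishes at $x_r\in(0,L)$, with $z=-Z'(x_r)\ne0$. Also $\Re Z>0$ for $x<x_r$, and $\Re Z<0$ for $x>x_r$.
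\item[(A2)] \emph{Compression.} The function $\gamma$ is continuous on $[0,\infty)$, and positive and $C^1$ on $(0,\infty)$, with $0\le a\gamma'(a)\le m\gamma(a)$ for some constant $m$. The function $B$ is continuous and nowhere zero, and $B(x_r)=z(\beta+i)$ with $\beta$ real.
\item[(A3)] \emph{No bistability.} For all $x$, $\Re(Z\bar B)\ge-\lambda|Z||B|$, where $0\le\lambda<2\sqrt{1+m}/(2+m)$.
\end{enumerate}
The form of $B(x_r)$ is a normalization, available whenever $\Im[B(x_r)/z]>0$. The number $\beta$ is the ratio of nonlinear detuning to nonlinear damping, and we call the case $\beta=0$ purely dissipative. Assumption (A3) ensures that the pressure at each position determines the displacement there (Lemma~\ref{lem:local}). For a cubic nonlinearity it requires the phases of $Z$ and $B$ to differ by less than $150^\circ$, and in particular $|\beta|<\sqrt3$.

These assumptions allow negative friction away from resonance. For example, take any of the exponential response kernels of Ref.~\cite{momi} which can cancel friction at resonance, and tune it to do so exactly. Then $Z=\omega_0^2e^{-2kx}-\omega^2+O(\xi)$ in $C^2$, where $\xi$ is the passive friction, and so $|\Im Z|=O(\xi|x-x_r|)$. For $\omega$ inside the resonant band and small $\xi$, a nonlinear friction $B\propto i$ therefore satisfies (A1)--(A3), with $\beta=O(\xi)$.

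The best-tuned oscillator reaches amplitude $a$ under a pressure $|z|q$, where $q=a\gamma(a)$. This is the local input--output curve. We define its \emph{compression}, and the average compression up to a level $P>0$, by
\begin{equation}\label{eq:eta}
\eta(q)=1-\frac{d\log a}{d\log q}=\frac{a\gamma'}{\gamma+a\gamma'},\qquad
\bar\eta(P)=\frac4\pi\int_0^1\eta(Py)\sqrt{1-y^2}\,dy.
\end{equation}
Both lie in $[0,1)$. They equal $0$ for a linear oscillator and $2/3$ at a Hopf bifurcation. We set $\bar\eta(0)=0$.

\subsection*{Incoming and outgoing waves}
\noindent
Away from $x_r$, the limiting pressure will obey the linear equation
\begin{equation}\label{eq:outer}
p''+\kappa\omega^2p/Z=S.
\end{equation}
Write $u=x_r-x$ and $\mu=\kappa\omega^2/z$. The gradient of a solution can diverge at $x_r$, but both $p$ and
\[
\Psi=p'-\mu\,p\log|u|
\]
have limits from each side (Appendix~\ref{app:linear}). A continuous solution is thus continued across resonance by specifying the jump $[\Psi]=\Psi(x_r^+)-\Psi(x_r^-)$.

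Let $p_+$ and $p_-$ be the continuous solutions with $S=0$ and
\begin{equation}\label{eq:pm}
p_\pm(L)=0,\qquad p_\pm(x_r)=1,\qquad[\Psi]=\pm i\pi\mu.
\end{equation}
The upper sign is the matching condition of linear theory \cite{momi2}. So $p_+$ is the usual incoming wave, and we measure reflection relative to it. When $Z$ is real, $p_-=\overline{p_+}$ is its time reverse, and carries the same power in the opposite direction. For instance, if $Z=zu$ is real and the apex is infinitely far away, then for $u>0$ we have $p_+=i\pi\sqrt{\mu u}\,H^{(1)}_1(2\sqrt{\mu u})$, a purely forward wave.

Our last assumption is that the linear cochlea has no undamped mode at the driving frequency:
\begin{enumerate}
\item[(A4)] $p_+'(0)+\Lambda p_+(0)\ne0$.
\end{enumerate}
There is then a unique linear response $p_\lin$, meaning a continuous solution of Eq.~\ref{eq:outer} with the boundary conditions of Eq.~\ref{eq:wave} and with $[\Psi]=i\pi\mu\,p_\lin(x_r)$. An outgoing wave $p_-$ returns from the oval window as $R_\ow\,p_+$, where
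\begin{equation}\label{eq:Row}
R_\ow=-\frac{p_-'(0)+\Lambda p_-(0)}{p_+'(0)+\Lambda p_+(0)}.
\end{equation}
This coefficient includes any gain or loss along the way.

\subsection*{Reflection from the resonant peak}
\noindent
At a given pressure, a narrow linear peak absorbs the same power whatever its friction. Lowering the friction makes it taller and narrower in compensating proportions. This is why the linear matching condition contains no damping constant. In a compressive peak, however, the flanks have less friction than the center. The peak then absorbs only a fraction $1-\bar\eta/2$ of the linear value, however narrow it is, and the mismatch produces a reflected wave.

\begin{theorem}\label{thm:law}
Assume {\rm(A1)--(A4)}, and fix $S$ and $F$.

{\rm(i)} Any sequence of solutions of Eqs.~\ref{eq:wave} and \ref{eq:local} with $\delta\to0$ and uniformly bounded pressure has a subsequence whose pressure converges uniformly. The limit is
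\begin{equation}\label{eq:limit}
p=p_\lin+RI\,(p_-+R_\ow\,p_+),\qquad\text{where}\qquad(1-R_\ow R)\,I=p_\lin(x_r).
\end{equation}
For $S=0$ this reads $p=I(p_++Rp_-)$. The reflection coefficient is
\begin{equation}\label{eq:law}
\boxed{\;R=\frac{\chi}{4-\chi},\qquad\chi=(1-i\beta)\,\bar\eta(P),\;}
\end{equation}
evaluated at the level $P=|p(x_r)/z|=|(1+R)I/z|$. The peak amplitude $\max_x\delta|h|$ converges to the root $a_*$ of $a_*\gamma(a_*)=P$.

{\rm(ii)} Suppose that $R_\ow\chi\ne4-\chi$ for every $\chi$ on the segment from $0$ to $1-i\beta$, which is true whenever $|R_\ow|\le1$. Then solutions with uniformly bounded pressure exist for all small $\delta$.

{\rm(iii)} If $Z$ is real and $B=i|B|$, then {\rm(A3)} and {\rm(A4)} hold automatically and $|R_\ow|<1$. For each small $\delta$ the solution is unique, and the convergence in {\rm(i)} needs no subsequence.
\end{theorem}

\noindent
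The fluid, the middle ear and the impedance away from resonance enter Eq.~\ref{eq:law} only by setting the level $P$. We now describe its consequences for a tone from the ear canal, with $S=0$ and $F\ne0$.

\medskip\noindent
\textbf{Power laws ---}
If $\gamma\propto a^m$, the local response grows with exponent $s=1/(m+1)$, and $\bar\eta=1-s$ at every level. For $\beta=0$ we obtain
\begin{equation}\label{eq:power}
R=\frac{1-s}{3+s}.
\end{equation}
This runs from $0$ for a linear membrane towards $1/3$ for hair cells which clamp the amplitude at a target value.

\medskip\noindent
\textbf{Hopf bifurcation ---}
For a cubic nonlinearity,
\begin{equation}\label{eq:hopf}
R=\frac{1-i\beta}{5+i\beta},\qquad|R|^2=\frac{1+\beta^2}{25+\beta^2}.
\end{equation}
Thus $R=1/5$ in the purely dissipative case. Nonlinear detuning within the range allowed by (A3) only strengthens the echo. In physical units the peak displacement is asymptotically $Aa_*/\delta=a_*A^{1/3}$.

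The membrane of Ref.~\cite{duke} has real $Z$ and imaginary $B$, so it falls under part (iii), and its exponent for faint tones is $1/3$. The estimate $0.4$ in that paper uses the WKB wave up to the edge of the nonlinear region. This is appropriate when that region is wide compared with $1/|\mu|$, which is the opposite of our limit.

\medskip\noindent
\textbf{Imperfect tuning ---}
With residual friction, $\gamma=\gamma_0+\gamma_2a^2$ and $\eta=2\gamma_2a^2/(\gamma_0+3\gamma_2a^2)$. For $\beta=0$, Eq.~\ref{eq:law} depends only on $\gamma_2P^2/\gamma_0^3$. It tends to $1/5$ when this ratio is large. When the ratio is small,
\begin{equation}\label{eq:weak}
R\simeq\frac{\gamma_2P^2}{8\gamma_0^3}.
\end{equation}
This is the familiar regime in which nonlinear emission fades at low levels. Its range shrinks to nothing as tuning becomes exact.

\medskip\noindent
\textbf{Reading compression from the echo ---}
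Equation~\ref{eq:law} gives $\bar\eta=\Re[4R/(1+R)]$. By Eq.~\ref{eq:eta}, $(P^2\bar\eta)'/P=(4/\pi)\int_0^P\eta(q)(P^2-q^2)^{-1/2}dq$, and Abel's inversion formula yields
\begin{equation}\label{eq:abel}
\eta(q)=\frac12\frac{d}{dq}\int_0^q\frac{(P^2\bar\eta)'}{\sqrt{q^2-P^2}}\,dP.
\end{equation}
The echo as a function of the local level therefore determines the input--output curve, up to the unit of amplitude. In particular, $R$ vanishes at level $P$ only if the response is linear at all lower levels.

\subsection*{Response of the full dynamics}
\noindent
We now keep all harmonics and transients. Let $\Omega(x)=\omega_0e^{-kx}$, with $k>0$, and call $(\Omega(L),\omega_0)$ the resonant band. We couple Eq.~\ref{eq:fluid} to
\begin{equation}\label{eq:time}
\partial_t^2h+\Omega(x)^2h+\delta\epsilon\,\partial_th+\nu(\partial_th)^3=p,\qquad\epsilon\ge0,\quad\nu>0.
\end{equation}
This is the model of Ref.~\cite{momi} with an instantaneous derivative kernel, plus a cubic friction. Exact tuning corresponds to $\epsilon=0$. The stimulus is a chord of faint probe tones together with an optional low tone:
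\begin{equation}\label{eq:stim}
F(t)=\Re\Big[\delta^{1/2}F_ee^{i\omega_et}+\delta^{3/2}\sum_{j=1}^nF_je^{i\omega_jt}\Big].
\end{equation}
The probe frequencies are distinct and lie in the band. The low tone has $0<\omega_e<\Omega(L)$, the range of the extended modes, and we assume that $3\omega_e$ is neither a probe frequency nor an end of the band. The powers of $\delta$ make all tones produce peak displacements of the same order.

Let $H_e(x)$ be the linear response to the low tone. It solves Eq.~\ref{eq:wave} at frequency $\omega_e$, with $S=0$, $F=F_e$ and $p=(\Omega^2-\omega_e^2)H_e$. It is a constant multiple of a real function, and so is a standing wave of the kind which forms the extended modes.

Let $J$ index the probe frequencies, and also $3\omega_e$ if this lies in the band. For $j\in J$, define $x_j$ by $\Omega(x_j)=\omega_j$. Let $(p_j,h_j)$ solve Eqs.~\ref{eq:wave} and \ref{eq:local} at frequency $\omega_j$, with $Z=\Omega^2-\omega_j^2$, $B=2ik\omega_j^2$, and
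\begin{equation}\label{eq:gammaj}
\gamma_j(a)=\frac{1}{2k\omega_j}\Big[\epsilon+\frac32\nu\omega_e^2|H_e(x_j)|^2+\frac34\nu\omega_j^2a^2\Big].
\end{equation}
For a probe the sources are $S=0$ and $F=F_j$. For the harmonic they are
\begin{equation}\label{eq:harm}
S=f'',\qquad F=-f(0)-f'(0)/\Lambda,\qquad\text{where}\qquad f=\tfrac i4\nu\omega_e^3H_e^3,
\end{equation}
and the fluid pressure is $p_j-f$ rather than $p_j$. In each case let $d_j$ be the amplitude of the oval window belonging to the fluid pressure. Theorem~\ref{thm:law}(iii) applies to all of these problems, with $\beta=0$.

\begin{theorem}\label{thm:time}
Equations~\ref{eq:fluid}, \ref{eq:time} and \ref{eq:stim} have a unique solution for all $t\ge0$ from any bounded initial displacements and velocities. Put
\[
h_*=\Re\Big[\delta^{1/2}H_ee^{i\omega_et}+\delta^{3/2}\sum_{j\in J}h_je^{i\omega_jt}\Big].
\]
For all small $\delta$, every such solution satisfies
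\begin{equation}\label{eq:L4}
\limsup_{T\to\infty}\frac1T\int_0^T\!\!\int_0^L|\partial_th-\partial_th_*|^4\,dx\,dt\le C\delta^{10/3}|\log\delta|^{4/3},
\end{equation}
and, for each $j\in J$,
\begin{equation}\label{eq:emit}
\limsup_{T\to\infty}\left|\frac{2\delta^{-3/2}}{i\omega_jT}\int_0^T\dot d(t)\,e^{-i\omega_jt}dt-d_j\right|\le C\delta^{1/6}|\log\delta|^{2/3}.
\end{equation}
The constant $C$ depends neither on $\delta$ nor on the initial condition.
\end{theorem}

\noindent
A resonant peak has height of order $\delta^{1/2}$ and width of order $\delta$. Its fourth power thus integrates to order $\delta^3$, and Eq.~\ref{eq:L4} resolves its shape. Equation~\ref{eq:emit} shows that the echo is present in the motion of the oval window.

In particular, take $\epsilon=0$ and $F_e=0$. In the limit of faint sound, each tone of the chord is reflected with $R=1/5$, independently of the others. With $A=\delta^{3/2}$, its limiting velocity profile has peak height
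\begin{equation}\label{eq:third}
2\left(\frac{A\,|p_\lin(x_j)|}{\nu\,|5-R_\ow|}\right)^{1/3}.
\end{equation}
The denominator accounts for repeated reflection between the peak and the oval window. Partial standing waves therefore persist throughout the resonant band, at arbitrarily low levels.

\subsection*{Interaction with extended modes}
\noindent
Theorem~\ref{thm:time} shows two ways in which an extended wave acts on the localized modes of Eq.~\ref{eq:time}. We describe them for exact tuning, $\epsilon=0$.

\medskip\noindent
\textbf{Suppression of the echo ---}
By Eq.~\ref{eq:gammaj}, the low tone adds a friction proportional to $|H_e(x_j)|^2$ at each resonance. For a single oscillator this is ordinary two-tone suppression \cite{andor}. Here the suppressor fills the cochlea, and moves every position away from criticality except for its nodes. The limiting reflection coefficient of a probe equals $1/5$ if $H_e(x_j)=0$, and is strictly smaller otherwise. By Eq.~\ref{eq:weak}, it falls as $|H_e(x_j)|^{-6}$ when suppression is strong. Sweeping the probe frequency moves $x_j$ along the BM, and so traces the nodes of the extended wave in the echo.

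\medskip\noindent
\textbf{A resonant position for low tones ---}
A tone below the band has no resonant position of its own. But if $3\omega_e$ lies in the band, its third harmonic does. The force at this harmonic is cubic in the stimulus, and the critical response takes a cube root. The resulting peak is therefore \emph{linear} in the amplitude of the low tone, like the extended wave itself. Theorem~\ref{thm:law} gives its coefficient, which is nonzero exactly when $p_\lin(x_j)\ne0$ for the source in Eq.~\ref{eq:harm}. This is a condition on a linear problem, and we have not determined at which frequencies it fails.

\section*{Discussion}
\noindent
In the linear theory of Ref.~\cite{momi}, localized modes behave as nearly independent oscillators once friction is small. One might then expect to describe the nonlinear cochlea by feeding the linear wave into a row of separate Hopf oscillators. For faint tones this gives the right exponent but the wrong wave. The oscillators in the peak load the fluid by an amount which stays finite as the peak narrows, and compression changes this load.

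That nonlinearity can alter the matching condition at a critical layer is known in other fields. In shear flows it can remove the phase jump of $\pi$ \cite{benney,haberman}, and in plasmas it can reduce resonant absorption \cite{ballai}. In those problems the effect appears when nonlinearity is strong compared with dissipation. An exactly tuned cochlea is in this regime at every level. For a purely dissipative nonlinearity, our result replaces $\pi$ by $\pi(1-\bar\eta/2)$, which is $2\pi/3$ at a Hopf bifurcation.

Whether the cochlea is critical is still debated, and stable models with high gain can be built without such tuning \cite{murakami}. Equation~\ref{eq:hopf} gives the one-dimensional critical model a consequence which does not depend on the strength of its nonlinearity. The echo needs no irregularities, and its source moves with the peak, so it is wave-fixed in the terminology of Refs.~\cite{kemp,shera}. Its suppression by a low tone also suggests a way to look for extended modes from the ear canal.

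There are important limits to any comparison with a real ear. Our formulas describe a peak which is narrow compared with $1/|\mu|$. This length is about $30\,\mu$m for the parameters of Ref.~\cite{momi}, and about $0.1$\,mm at $1$\,kHz for those of Ref.~\cite{duke}. The first is close to the length over which the BM is laterally coupled, so corrections may be large. At such short wavelengths the fluid motion is also no longer one-dimensional. We expect a wave which shortens more gradually to reflect less, and we do not claim that the value $1/5$ survives in three dimensions. Graded arrays of active resonators along a narrow waveguide may offer a more direct test.

Finally, our proof that the response is reached uses the fact that friction in Eq.~\ref{eq:time} is nowhere negative. For hair cells with a finite response time, Theorem~\ref{thm:law} describes the steady responses but does not decide their stability. It does show that a nonzero limit without a stimulus requires $R_\ow R=1$. Whether the linear stability criterion proposed in Ref.~\cite{momi} also guarantees nonlinear stability remains an interesting question.

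\appendix
\bigskip
\begin{center}\Large\textbf{Appendices}\end{center}

\noindent
The first two appendices treat the linear wave outside the peak and the nonlinear oscillators inside it. The third joins them to prove Theorem~\ref{thm:law}, and the last proves Theorem~\ref{thm:time}. Throughout, $C$ denotes constants independent of $\delta$, and $\delta<1/2$.

\section{The linear equation near resonance}\label{app:linear}
\noindent
By (A1), $|Z|\ge|u|/C$, and the function
\[
b(x)=\frac1{Z(x)}-\frac1{zu}
\]
is bounded. Since $du/dx=-1$, Eq.~\ref{eq:outer} is equivalent on each side of $x_r$ to
\[
p'=\Psi+\mu p\log|u|,\qquad
\Psi'=S-\kappa\omega^2bp-\mu\log|u|\,\big(\Psi+\mu p\log|u|\big).
\]
This linear system has integrable coefficients. Hence $(p,\Psi)$ has a limit at $x_r$ from each side, and any choice of that limit determines exactly one solution on that side. This change of variables is the quasi-derivative method of Ref.~\cite{atkinson}.

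Let $\phi$ solve the equation with $S=0$ on $(x_r,L]$, with $\phi(L)=0$ and $\phi'(L)=1$. Since $\Re Z<0$ there,
\[
(|\phi|^2)''=2|\phi'|^2-2\kappa\omega^2\Re(1/Z)\,|\phi|^2\ge0.
\]
Thus $|\phi|^2$ is convex, vanishes at $L$, and is positive just to the left of $L$. It follows that $\phi(x_r)\ne0$, so Eq.~\ref{eq:pm} defines $p_\pm$ uniquely. Both equal $\phi/\phi(x_r)$ for $x>x_r$, and they are linearly independent on $[0,x_r)$.

The continuous solutions with $S=0$, $p(L)=0$ and arbitrary jump form a two-dimensional space, spanned by $p_\pm$. Under (A4), those which also satisfy $p'(0)+\Lambda p(0)=0$ are exactly the multiples of $p_-+R_\ow p_+$. To construct $p_\lin$, take any continuous solution with source $S$, with $p(L)=0$ and $[\Psi]=i\pi\mu p(x_r)$. By (A4), exactly one multiple of $p_+$ can be added to meet the condition at $x=0$.

\medskip\noindent
\textbf{Real impedance ---}
Suppose that $Z$ is real. Then $\mu>0$, $\phi$ is real, and $p_-=\overline{p_+}$. For $S=0$, the flux $\Im(\bar pp')=\Im(\bar p\Psi)$ is constant on each side of $x_r$. The flux of $p_+$ vanishes on the right, so by Eq.~\ref{eq:pm} it equals $-\pi\mu$ on the left. More generally, the flux of $c_+p_++c_-p_-$ on the left is $\pi\mu(|c_-|^2-|c_+|^2)$.

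A solution which is not identically zero on the left and satisfies $p'(0)=-\Lambda p(0)$ has $p(0)\ne0$. Its flux is therefore $-\Im\Lambda\,|p(0)|^2>0$. This excludes $p_+$, which proves (A4). Applied to $p_-+R_\ow p_+$, it gives $|R_\ow|<1$.

If instead $Z$ is real and has no zero on $[0,L]$, then a solution of the homogeneous boundary value problem has zero flux everywhere, and so vanishes. The linear problem at a frequency outside the closed resonant band is therefore uniquely solvable for any sources. In particular $H_e$ is well defined and smooth, and $H_e(L)=0$.

\section{The oscillators inside the peak}\label{app:layer}
\noindent
For the existence proof we will need the family $\gamma_\tau=1-\tau+\tau\gamma$, with $0\le\tau\le1$. Each member satisfies (A2) with the same $m$.

\begin{lemma}\label{lem:local}
Let $Z$ and $B\ne0$ be complex numbers obeying the inequality in {\rm(A3)}. Then for all $g\ge0$,
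\begin{equation}\label{eq:sector}
|Z+gB|\ge c_0\big(|Z|+g|B|\big),\qquad c_0=\sqrt{(1-\lambda)/2}>0.
\end{equation}
For each complex $p$, the equation $p=[Z+B\gamma_\tau(|Y|)]Y$ has exactly one solution $Y$, which is continuous in $(Z,B,p,\tau)$.
\end{lemma}

\begin{proof}
We have $\lambda<1$ and $|Z+gB|^2\ge(1-\lambda)(|Z|^2+g^2|B|^2)$, which gives Eq.~\ref{eq:sector}. For $a>0$, put $g=\gamma_\tau(a)$ and $\sigma=a\gamma_\tau'/\gamma_\tau\in[0,m]$. Then
\[
\frac1{2a}\frac{d}{da}\Big(a^2|Z+gB|^2\Big)=|Z|^2+(2+\sigma)g\Re(Z\bar B)+(1+\sigma)g^2|B|^2.
\]
The function $2\sqrt{1+\sigma}/(2+\sigma)$ is decreasing, so $(2+\sigma)\lambda<2\sqrt{1+\sigma}$, and the right side is positive. Hence $a|Z+B\gamma_\tau(a)|$ increases strictly from $0$, and it tends to infinity by Eq.~\ref{eq:sector}. This determines $a=|Y|$ from $|p|$, and then $Y$ from $p$. By Eq.~\ref{eq:sector}, $Y$ is locally bounded as a function of the parameters. Any limit of solutions is a solution, so uniqueness implies continuity.
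\end{proof}

Dividing (A3) by $|u|$ and letting $x\to x_r$ from both sides shows that the pair $(U,\beta+i)$ obeys the same inequality for every real $U$. Given $P>0$, there is therefore a unique $a(U)>0$, continuous in $U$, such that
\begin{equation}\label{eq:inner}
a\,|\zeta|=P,\qquad\zeta(U)=U+(\beta+i)\gamma(a(U)).
\end{equation}
The next lemma compares the total admittance of these oscillators with that of a linear peak.

\begin{lemma}\label{lem:layer}
The maximum of $a(U)$ is the root $a_*$ of $a_*\gamma(a_*)=P$, and
\[
\int_{-\infty}^\infty\Big(\frac1{\zeta(U)}-\frac1{U+i}\Big)dU=\frac{i\pi}2(1-i\beta)\,\bar\eta(P).
\]
\end{lemma}

\begin{proof}
Since $|\zeta|\ge\gamma(a)$, we have $a\le a_*$. So $\gamma(a(U))$ is bounded and the integral converges absolutely. For $0<a\le a_*$, put $y=a\gamma(a)/P\in(0,1]$. The solutions of Eq.~\ref{eq:inner} with this amplitude are
\[
\zeta_\pm=\frac Pa\Big(\pm\sqrt{1-y^2}+iy\Big),\qquad U_\pm=\pm\frac Pa\sqrt{1-y^2}-\beta\gamma(a).
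\]
The functions $U_\pm(a)$ are continuous, and they are injective because $a$ is a function of $U$. They tend to $\pm\infty$ as $a\to0$, and agree at $a_*$. They therefore parametrize two half-lines which together cover the real axis, and they are $C^1$ on $(0,a_*)$.

Substitute $dU=d\zeta-(\beta+i)\,d\gamma$ in the first term of the integral. Both $\zeta$ and $U+i$ lie in the upper half-plane, and their ratio tends to $1$ at both ends. Hence $d\zeta/\zeta-dU/(U+i)$ integrates to zero. What remains is $-(\beta+i)\int d\gamma/\zeta$. As $U$ increases, $a$ first rises along $U_-$ and then falls along $U_+$, so this equals
\[
(\beta+i)\int_0^{a_*}\gamma'(a)\Big(\frac1{\zeta_+}-\frac1{\zeta_-}\Big)da
=2(\beta+i)\int_0^{a_*}\frac{a\gamma'(a)}{P}\sqrt{1-y^2}\,da.
\]
Finally, $P\,dy=(\gamma+a\gamma')\,da$, so $a\gamma'\,da/P=\eta(Py)\,dy$. The result is $(\pi/2)(\beta+i)\bar\eta(P)$, and $\beta+i=i(1-i\beta)$.
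\end{proof}

\section{Proof of Theorem~\ref{thm:law}}\label{app:law}
\noindent
\textbf{Bounds on the displacement ---}
Let $(p_\delta,h_\delta)$ be solutions with $|p_\delta|\le C$, and write $a=\delta|h_\delta|$. Equations~\ref{eq:local} and \ref{eq:sector} give
\[
|p_\delta|\ge c_0\big(|Z||h_\delta|+|B|\,a\gamma(a)\big).
\]
Since $a\gamma(a)\ge a\gamma(1)$ for $a\ge1$, it follows that
\begin{equation}\label{eq:hbound}
a\le C,\qquad\gamma(a)\le C,\qquad|h_\delta|\le\frac{C}{|u|+\delta}.
\end{equation}
Subtract the response of a linear peak by defining
\[
e_\delta=h_\delta-\frac{p_\delta}{z(u+i\delta)}-b\,p_\delta.
\]
For $|u|\le\delta$, each term is at most $C/\delta$. For $|u|>\delta$ we use
\[
e_\delta=-\frac{\delta B\gamma(a)\,h_\delta}{Z}+\frac{p_\delta}{z}\Big(\frac1u-\frac1{u+i\delta}\Big),
\]
where both terms are at most $C\delta/u^2$. Thus
\begin{equation}\label{eq:ebound}
|e_\delta|\le\frac{C\delta}{u^2+\delta^2}.
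\end{equation}

\medskip\noindent
\textbf{Compactness ---}
Put $Q_\delta=\mu\log(u+i\delta)$, with the principal logarithm, and $w_\delta=p_\delta'-Q_\delta p_\delta$. Equation~\ref{eq:wave} becomes
\begin{equation}\label{eq:system}
p_\delta'=w_\delta+Q_\delta p_\delta,\qquad
w_\delta'=S-\kappa\omega^2(bp_\delta+e_\delta)-Q_\delta w_\delta-Q_\delta^2p_\delta.
\end{equation}
Here $|Q_\delta|\le C(1+|\log|u||)$, whose square is integrable. The boundary condition bounds $w_\delta(0)$, and Eq.~\ref{eq:ebound} bounds $\int|e_\delta|$. By Gronwall's inequality, $|w_\delta|\le C$.

The functions $p_\delta$ and $W_\delta=w_\delta+\kappa\omega^2\int_0^xe_\delta$ are then bounded, and their derivatives are dominated by a fixed integrable function. By the Arzel\`a--Ascoli theorem, they converge uniformly along a subsequence to continuous functions $p$ and $W$.

\medskip\noindent
\textbf{The matching condition ---}
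Set $x=x_r-\delta U$. The quantity $Y=\delta h_\delta$ solves $p_\delta=[Z/\delta+B\gamma(|Y|)]Y$. Locally uniformly in $U$, the triple $(Z/\delta,B,p_\delta)$ tends to $(zU,z(\beta+i),p(x_r))$. Suppose first that $P=|p(x_r)/z|>0$. By Lemma~\ref{lem:local},
\[
\delta h_\delta(x_r-\delta U)\longrightarrow\frac{p(x_r)}{z\,\zeta(U)}
\]
locally uniformly. Together with Eq.~\ref{eq:hbound}, this shows that $\max\delta|h_\delta|\to a_*$. By Eq.~\ref{eq:ebound}, dominated convergence and Lemma~\ref{lem:layer},
\[
\kappa\omega^2\int_0^xe_\delta\longrightarrow
\begin{cases}0,&x<x_r,\\ \tfrac12i\pi\mu\chi\,p(x_r),&x>x_r,\end{cases}
\]
with $\chi$ as in Eq.~\ref{eq:law}. If $P=0$, then $\delta h_\delta\to0$, and the same conclusions hold with $a_*=0$.

Thus $w_\delta$ converges boundedly, away from $x_r$, to a function $w$ which jumps by $-\tfrac12i\pi\mu\chi p(x_r)$. Also $Q_\delta\to\mu\log|u|+i\pi\mu\mathbf 1_{x>x_r}$. Passing to the limit in the integrated form of Eq.~\ref{eq:system} shows that $p$ solves Eq.~\ref{eq:outer} on each side, with the boundary conditions of Eq.~\ref{eq:wave}, and that $\Psi=w+i\pi\mu p\mathbf 1_{x>x_r}$. Therefore
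\begin{equation}\label{eq:jump}
[\Psi]=i\pi\mu\,(1-\chi/2)\,p(x_r).
\end{equation}

By Appendix~\ref{app:linear}, $p-p_\lin=c\,(p_-+R_\ow p_+)$ for some constant $c$. Define $I=p_\lin(x_r)+cR_\ow$. Then $p(x_r)=I+c$ and $[\Psi]=i\pi\mu(I-c)$. Equation~\ref{eq:jump} becomes $I-c=(1-\chi/2)(I+c)$, which is $c=RI$. This proves Eq.~\ref{eq:limit}. When $S=0$ we have $p_\lin=p_\lin(x_r)p_+$, and so $p=I(p_++Rp_-)$. Part (i) follows.

\medskip\noindent
\textbf{Existence ---}
We use the following consequence of Leray--Schauder degree theory \cite{deimling}. Let $T_\tau$, for $0\le\tau\le1$, be maps of a Banach space to itself, jointly continuous and jointly compact on bounded sets. Suppose that $T_0$ is linear, and that no $T_\tau$ has a fixed point on some sphere about the origin. Then $T_1$ has a fixed point inside that sphere.

Given $\tilde p\in C[0,L]$, let $h$ solve Eq.~\ref{eq:local} with pressure $\tilde p$ and nonlinearity $\gamma_\tau$. Let $T_\tau\tilde p$ solve Eq.~\ref{eq:wave} with this $h$ and with sources $\tau S$ and $\tau F$. This problem is uniquely solvable, because $\Im\Lambda\ne0$ prevents $L-x$ from satisfying the homogeneous condition at $x=0$. For fixed $\delta$, Lemma~\ref{lem:local} shows that these maps are jointly continuous and send bounded sets to bounded sets of $C^2[0,L]$. Since $\gamma_0\equiv1$, the map $T_0$ is linear.

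The proof of (i) applies unchanged to bounded fixed points when $\delta\to0$ and $\tau$ converges, because its constants are uniform in $\tau$. Every resulting limit has the form
\[
\tau p_\lin+\frac{\tau\,\chi\,p_\lin(x_r)}{4-\chi-R_\ow\chi}\,(p_-+R_\ow p_+),
\]
with $\chi$ on the segment from $0$ to $1-i\beta$. Under the hypothesis of (ii), all such functions have supremum at most some constant $K$. For small $\delta$ there is thus no fixed point of norm $K+1$ for any $\tau$, since a sequence of them would have a limit of that norm. Hence a solution with $|p_\delta|<K+1$ exists. Finally, $|4-\chi|^2-|\chi|^2=16-8\Re\chi>0$ on the segment, so the hypothesis holds if $|R_\ow|\le1$. This proves (ii).

\medskip\noindent
\textbf{Uniqueness ---}
Let $Z$ be real and $B=i|B|$. Then $\beta=0$, and (A3) holds with $\lambda=0$. Appendix~\ref{app:linear} gives (A4) and $|R_\ow|<1$.

Take two solutions $h$ and $\hat h$ at the same $\delta$, and write $g=\gamma(\delta|h|)$ and $\hat g=\gamma(\delta|\hat h|)$. The difference $\Delta p$ of their pressures obeys
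\[
\frac{d}{dx}\Im\big(\overline{\Delta p}\,\Delta p'\big)
=\frac{\kappa\omega^2\delta|B|}2\Big[(g+\hat g)|h-\hat h|^2+(g-\hat g)\big(|h|^2-|\hat h|^2\big)\Big].
\]
The right side is nonnegative, and is positive wherever $h\ne\hat h$. But the flux is nonnegative at $x=0$ and zero at $x=L$. Hence $h=\hat h$.

It remains to show that the limit is unique. Put $N(P)=P\bar\eta(P)$ and $\theta=(3-R_\ow)/4$, so that $\Re\theta>0$. Equations~\ref{eq:limit} and \ref{eq:law} give
\[
|p_\lin(x_r)/z|^2=|(P-N)+\theta N|^2=(P-N)^2+2\Re\theta\,(P-N)N+|\theta|^2N^2.
\]
Now $N=(4/\pi)\int_0^P\eta(q)\sqrt{1-q^2/P^2}\,dq$ is nonnegative and nondecreasing. The function $P-N$ is the same integral with $1-\eta>0$ in place of $\eta$, so it is nonnegative and strictly increasing. The displayed equation therefore determines $P$, and with it $R$ and $I$. This proves (iii). \qed

\section{Proof of Theorem~\ref{thm:time}}\label{app:time}
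\noindent
We construct an approximate solution from the single-frequency solutions, and compare every true solution with it. The comparison is the standard energy method for monotone damping \cite{lions}. Dots denote time derivatives.

\medskip\noindent
\textbf{Energy and global existence ---}
Put $\mathcal J(x)=\ell\dot d+\int_0^x\dot h$. The first line of Eq.~\ref{eq:fluid} says that $p(x)=-\kappa\int_x^L\dot{\mathcal J}$. Define
\[
E[h,d]=\frac12\int_0^L\big(\dot h^2+\Omega^2h^2+\kappa\mathcal J^2\big)dx+\frac{\ell M}2\big(\dot d^2+\omega_\ow^2d^2\big).
\]
Integration by parts gives $\kappa\int\mathcal J\dot{\mathcal J}=-\ell\dot d\,p(0)-\int\dot h\,p$. The pressure therefore cancels from the energy balance:
\begin{equation}\label{eq:energy}
\dot E=-\int_0^L\big(\delta\epsilon\dot h^2+\nu\dot h^4\big)dx-\ell M\xi_\ow\dot d^2+\ell F\dot d.
\end{equation}

Eliminating the accelerations gives, at each time,
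\[
p''-\kappa p=-\kappa\big(\Omega^2h+\delta\epsilon\dot h+\nu\dot h^3\big),\qquad
p'(0)-\frac{\kappa\ell}Mp(0)=\kappa\ell\Big(\frac FM-\xi_\ow\dot d-\omega_\ow^2d\Big),
\]
with $p(L)=0$. This problem is coercive and has a bounded Green's function. Hence $\sup_x|p|$ is bounded in terms of the $L^1$ norm of the first right side and the size of the second. The dynamics is therefore a locally Lipschitz differential equation for $(h,\dot h,d,\dot d)$ in $L^\infty\times L^\infty\times\mathbb R^2$, and has a unique local solution.

On any bounded time interval, Eq.~\ref{eq:energy} bounds $E$ and $\iint\dot h^4$, and hence $\int\sup_x|p|\,dt$. By Eq.~\ref{eq:time}, $(\dot h^2+\Omega^2h^2)^{1/2}$ grows at rate at most $|p|$ at each position. The solution thus stays bounded on bounded intervals, and exists for all $t\ge0$.

\medskip\noindent
\textbf{An approximate solution ---}
Write $\dot h_*=v_e+\sum_{j\in J}v_j$, where these sinusoids have complex amplitudes $V_e=i\omega_e\delta^{1/2}H_e$ and $V_j=i\omega_j\delta^{3/2}h_j$. Let $\rho_j=\delta/(|x-x_j|+\delta)$. Theorem~\ref{thm:law} and Eq.~\ref{eq:hbound} give
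\begin{equation}\label{eq:sizes}
|V_e|\le C\delta^{1/2},\qquad|V_j|\le C\delta^{1/2}\rho_j.
\end{equation}
Since the positions $x_j$ are distinct, we also have
\begin{equation}\label{eq:rho}
\rho_j\rho_l\le C\delta\quad(j\ne l),\qquad|x-x_j|\,\rho_j\le\delta,\qquad\int_0^L\rho_j\,dx\le C\delta|\log\delta|.
\end{equation}

The friction acting on the low tone alone is
\begin{equation}\label{eq:low}
\delta\epsilon v_e+\nu v_e^3=\delta^{3/2}\Re\Big[i\omega_e\big(\epsilon+\tfrac34\nu\omega_e^2|H_e|^2\big)H_e\,e^{i\omega_et}-f\,e^{3i\omega_et}\Big].
\end{equation}
If $3\omega_e$ is in the band, then the last term is already balanced by the corresponding $h_j$. Indeed, by Eq.~\ref{eq:harm} and $f(L)=0$, the pressure $p_j-f$ solves Eq.~\ref{eq:wave} with zero sources. Each remaining term of Eq.~\ref{eq:low} has a frequency outside the closed band. By Appendix~\ref{app:linear}, we can balance it exactly by a solution of the linear problem with impedance $\Omega^2-\omega^2$ and no stimulus. Let $h_{\rm low}=O(\delta^{3/2})$ be the sum of these solutions. Each comes with its own pressure and displacement of the oval window.

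Next, expanding the cube gives
\begin{equation}\label{eq:cube}
(v_e+v_j)^3-v_e^3=\big(\tfrac32|V_e|^2+\tfrac34|V_j|^2\big)v_j+\sum_{\omega'}N_{j,\omega'}.
\end{equation}
Here $N_{j,\omega'}$ is a sinusoid of amplitude $O(\delta^{3/2}\rho_j)$, whose frequency $\omega'$ is one of
\[
\omega_e,\qquad|\omega_j\pm2\omega_e|,\qquad2\omega_j\pm\omega_e,\qquad3\omega_j.
\]
None of these equals $\omega_j$, because $0<\omega_e<\omega_j$. We may therefore define
\[
h_c=-\nu\sum_{j\in J}\sum_{\omega'}\frac{N_{j,\omega'}}{\omega_j^2-\omega'^2}.
\]
The stiffness in the denominator is frozen at $x_j$, so $h_c$ remains small even at positions where $\omega'$ is resonant. Since $|\Omega^2-\omega_j^2|\le C|x-x_j|$, Eq.~\ref{eq:rho} gives
\begin{equation}\label{eq:corr}
\ddot h_c+\Omega^2h_c+\nu\sum_{j,\omega'}N_{j,\omega'}=O(\delta^{5/2}).
\end{equation}

Set $h_\app=h_*+h_{\rm low}+h_c$. Let $d_\app$ be the sum of the displacements of the oval window belonging to $h_*$ and $h_{\rm low}$. Let $p_\app$ be the pressure determined from $(h_\app,d_\app)$ by the first line of Eq.~\ref{eq:fluid}. It is the sum of the fluid pressures belonging to $h_*$ and $h_{\rm low}$, plus
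\[
p_c(x)=-\kappa\int_x^L\!dx'\int_0^{x'}\ddot h_c=O\big(\delta^{5/2}|\log\delta|\big).
\]

\medskip\noindent
\textbf{Size of the error ---}
Let $r$ be the left side of Eq.~\ref{eq:time} minus its right side, evaluated on the approximate solution. Let $r_0$ be the same difference for the oval window, so that $r_0=-p_c(0)$. We have $\dot h_\app=\dot h_*+O(\delta^{3/2})$. By Eqs.~\ref{eq:sizes} and \ref{eq:rho}, any cubic term containing two different $v_j$ is $O(\delta^{5/2})$. Hence
\[
\delta\epsilon\dot h_\app+\nu\dot h_\app^3=\delta\epsilon v_e+\nu v_e^3+\sum_{j\in J}\Big(\delta\epsilon v_j+\nu\big[(v_e+v_j)^3-v_e^3\big]\Big)+O(\delta^{5/2}).
\]
The terms in $v_e$ alone are balanced as described after Eq.~\ref{eq:low}. In Eq.~\ref{eq:cube}, replacing $|V_e(x)|^2$ by $|V_e(x_j)|^2$ costs $O(\delta^{3/2}|x-x_j|\rho_j)=O(\delta^{5/2})$. The friction proportional to $v_j$ then has complex amplitude
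\[
\big(\delta\epsilon+\tfrac32\nu|V_e(x_j)|^2+\tfrac34\nu|V_j|^2\big)V_j=\delta^{3/2}\cdot\delta B\gamma_j(\delta|h_j|)\,h_j,
\]
and is balanced exactly by Eq.~\ref{eq:local}. The remaining terms are covered by Eq.~\ref{eq:corr}. Including $p_c$, we conclude that uniformly in $x$ and $t$,
\begin{equation}\label{eq:res}
|r|+|r_0|\le C\delta^{5/2}|\log\delta|.
\end{equation}

\medskip\noindent
\textbf{Comparison ---}
For a true solution, put $\Delta h=h-h_\app$ and $\Delta d=d-d_\app$. The calculation leading to Eq.~\ref{eq:energy} gives
\[
\frac{d}{dt}E[\Delta h,\Delta d]\le-\nu\int(\dot h^3-\dot h_\app^3)\,\Delta\dot h-\ell M\xi_\ow(\Delta\dot d)^2-\int r\,\Delta\dot h-\ell r_0\,\Delta\dot d.
\]
For real numbers, $(X^3-Y^3)(X-Y)\ge\frac14(X-Y)^4$. With Young's inequality, this yields
\[
\frac{d}{dt}E[\Delta h,\Delta d]+\frac\nu8\int(\Delta\dot h)^4+\frac{\ell M\xi_\ow}2(\Delta\dot d)^2\le C\Big(\int|r|^{4/3}+r_0^2\Big).
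\]
Average over $[0,T]$, and use $E\ge0$ and Eq.~\ref{eq:res}. The initial energy drops out as $T\to\infty$, leaving
\[
\limsup_{T\to\infty}\frac1T\int_0^T\Big[\int_0^L(\Delta\dot h)^4dx+(\Delta\dot d)^2\Big]dt\le C\delta^{10/3}|\log\delta|^{4/3}.
\]
Since $\dot h_\app-\dot h_*=O(\delta^{3/2})$, Eq.~\ref{eq:L4} follows. The function $d_\app$ is a finite sum of sinusoids, and its amplitude at frequency $\omega_j$ is $\delta^{3/2}d_j$. Applying the Cauchy--Schwarz inequality to $\Delta\dot d$ gives Eq.~\ref{eq:emit}. \qed

\end{document}
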